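\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bfh}{\boldsymbol{h}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfp}{\boldsymbol{p}}
\newcommand{\bfu}{\boldsymbol{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textbf{On the Generalized Coset Weights\\ That a Linear Code Can Have}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\tau$-coset weight $R_\tau$ of a linear code, also called its $\tau$th generalized covering radius, is the number of stored strings that a PIR server reads, in the worst case, to answer $\tau$ linear queries together. The sequence $R_1,R_2,\dots$ is non-decreasing and subadditive. We show that over large fields, and up to scaling, it obeys no other constraint. If a finite sequence $f$ of positive integers has both properties strictly and $q^\kappa$ is large enough in terms of $f$, then every sufficiently large integer multiple of $f$ equals $(R_\kappa,R_{2\kappa},\dots,R_{t\kappa})$ for some $q$-ary code. Approximate values can be obtained with a storage overhead that is large, but whose logarithm is nearly optimal. Over a fixed field we prove a new inequality which strengthens subadditivity. It gives $R_{2\tau-1}\le\big(2-\frac{q-1}{q^\tau-1}\big)R_\tau$, and this constant is best possible for every $q$ and $\tau\ge2$.
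\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{private information retrieval (PIR)}~\cite{CKGS98}, a user obtains a file from several servers while hiding from each of them which file it is. In many schemes, such as that of Tajeddine et al.~\cite{TGE17} for MDS-coded storage, a server responds with a few linear combinations of the strings it holds. The coefficients are random, so a direct computation reads most of the data. Precomputed combinations reduce the amount read, at the price of more storage~\cite{BIM04}.

Zhang, Yaakobi, Etzion, and Schwartz~\cite{ZYES} studied this \emph{access complexity} by means of covering codes. When the stored combinations are the columns of a parity check matrix of a code with covering radius $R$, one query requires at most $R$ reads. To account for reads that are shared by $\tau$ queries, they defined the \emph{$\tau$-coset weight} $R_\tau$, a covering analogue of the generalized Hamming weights~\cite{Wei91}. They asked for its value, and in particular for savings over the trivial bound $\tau R$.

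Elimelech, Firer, and Schwartz~\cite{EFS21} developed the theory under the name \emph{generalized covering radii}. They showed that
\begin{equation}\label{eq:known}
R_\tau\le R_{\tau+1},\qquad R_{\sigma+\tau}\le R_\sigma+R_\tau,
\end{equation}
noted that a shortened Hamming code has $R_1=R_2$, and gave a ball-covering bound on the length. Li, Shangguan, and Wei~\cite{LSW26} proved that linear codes meet this bound asymptotically for each fixed order $\tau$. The weights have also been studied for Reed--Muller codes~\cite{EWS22} and BCH codes~\cite{XY26,BZ26}, and through finite geometry~\cite{AMNT26}. These works do not determine how the weights of different orders can vary within one code. We are not aware of any earlier homogeneous inequality among them, valid for all codes, beyond the consequences of~\eqref{eq:known}.

One might expect that a larger batch never costs more per query. The following example shows otherwise, and contains the idea of our construction.

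\begin{example}\label{ex:235}
Let a server store all binary sums of at most $0.26r$ of its $r$ strings, where $r$ is large. A typical query involves about $r/2$ strings and takes $2$ reads. Two typical queries split the strings into four classes of size about $r/4$, according to their pairs of coefficients. Reading the sums of the three nonzero classes answers both, and two reads cannot cover these classes.

Three typical queries give seven nonzero classes of size about $r/8$. Suppose that $w$ sums are read, each used with some triple of coefficients. If the triple of a class is not among these, then each string of the class must occur in two or more of the sums. Hence $0.26w\ge(14-w)/8-o(1)$, so $w\ge5$. The typical costs are therefore $2,3,5$, and the cost per query rises from $3/2$ to $5/3$. Lemma~\ref{lem:avg} converts these typical costs into worst-case costs with nearly the same ratios.
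\end{example}

Our main result is that, over large fields and up to scaling, \eqref{eq:known} cannot be improved at all. Let $f(1),\dots,f(t)$ be positive integers satisfying~\eqref{eq:known} strictly. If $q^\kappa$ is large in terms of $f$, then for every sufficiently large integer $\lambda$ some $q$-ary code has
$$
R_{j\kappa}=\lambda f(j),\qquad 1\le j\le t
$$
(Theorem~\ref{thm:exact}). This covers consecutive orders over large fields, and the orders $\kappa,2\kappa,\dots,t\kappa$ of binary codes for large $\kappa$. If a small relative error is allowed, the logarithm of the storage overhead can also be made nearly optimal (Theorem~\ref{thm:storage}). The codes in the latter result read a small fraction of the data, and their overhead is accordingly large.

For consecutive orders over a fixed field there is an additional constraint (Theorem~\ref{thm:ineq}). With it we find the exact supremum of $R_{2\tau-1}/R_\tau$ over every field (Theorem~\ref{thm:jump}); in particular, the ratio $5/3$ of Example~\ref{ex:235} is optimal for binary codes. The effect of the field decays exponentially with the distance between the orders. If the order may be shifted by $c$, then at orders $\tau\ge c$ any sequence satisfying~\eqref{eq:known} is realized, up to scaling, with relative error $O(q^{-c})$. For fixed $q$ this is optimal up to a constant factor (Theorem~\ref{thm:profile} and Corollary~\ref{cor:error}).

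Section~\ref{sec:stat} sets up the problem, and Section~\ref{sec:constr} presents and analyzes the construction. Section~\ref{sec:main} derives the characterization and the bounds for a fixed field. We close with open questions in Section~\ref{sec:concl}.

\section{Problem Statement}\label{sec:stat}

We describe a single server by the following parameters.

\begin{itemize}
\item The server holds $r$ strings $\bfx=(\bfx_1,\dots,\bfx_r)$ over $\F_q$. It stores $\bfx\cdot\bfh$ for each column $\bfh$ of an $r\times n$ matrix $\cH$ of rank $r$. We identify $\cH$ with the linear code for which it is a parity check matrix.

\item The \emph{storage overhead} of the server is $\beta=n/r$.

\item A batch of $\tau$ queries is a matrix $S\in\F_q^{r\times\tau}$. Its row $S_v\in\F_q^\tau$ is the \emph{label} of the coordinate $v$.

\item The cost $\wt_\cH(S)$ is the least number of columns of $\cH$ whose span contains all columns of $S$. Equivalently, it is the least $w$ for which $S=\sum_{i=1}^w\bfh_i\bfy_i$, with columns $\bfh_i$ of $\cH$ and row vectors $\bfy_i\in\F_q^\tau$.

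\item The \emph{$\tau$-coset weight} $R_\tau(\cH)$ is the maximum of $\wt_\cH(S)$ over $S\in\F_q^{r\times\tau}$, and $A_\tau(\cH)$ is its average. We put $R_0=0$.
\end{itemize}

The following facts follow directly from the definitions.

\begin{proposition}{\rm\cite{ZYES,EFS21}}\label{prop:known}
\begin{enumerate}
\item[(a)] Every code satisfies \eqref{eq:known} and $R_\tau\le r$.
\item[(b)] The $\tau$-coset weight of a direct sum is the sum of the $\tau$-coset weights of the summands.
\item[(c)] The Hamming code of redundancy $m$ has $R_\tau=\min\{\tau,m\}$.
\item[(d)] If $R$ is an integer with $1\le R_\tau\le R\le r$, then $q^{\tau r}\le\binom nRq^{\tau R}$. Consequently,
$$
\log_q\beta\ge\tau\Big(\frac rR-1\Big)-\log_q\frac{er}{R}.
$$
\end{enumerate}
\end{proposition}

Call a finite or infinite sequence $f(1),f(2),\dots$ of positive reals \emph{admissible} if $f(a)\le f(a+1)$ and $f(a+b)\le f(a)+f(b)$ whenever these terms are defined. Call it \emph{strictly admissible} if all these inequalities are strict. Our problem is to decide which admissible sequences are proportional to the coset weights of a code, and at what storage overhead.

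Three operations preserve admissibility. A finite sequence may be continued by repeating its last term. A sequence $f$ may be replaced by $\lceil Df\rceil$ for any $D>0$. An infinite sequence may be stretched to $\tau\mapsto f(\lceil\tau/m\rceil)$ for any integer $m\ge1$.

\begin{example}
Take the scheme of~\cite{TGE17} with an $(N,K)$-MDS storage code. Each server holds $r$ strings, which amount to a fraction $1/K$ of the database, and one retrieval sends it $\kappa=K/\gcd(K,N)$ queries. Suppose that each server encodes its strings by $\cH$ and that $j$ retrievals are served together. The worst-case total access complexity, in the sense of~\cite{ZYES}, is then $\frac NK\cdot\frac{R_{j\kappa}}{r}$. Thus the sequence $R_\kappa,R_{2\kappa},\dots$ describes the cost of batching in this scheme.
\end{example}

\section{Prescribing Coset Weights Using Sparse Sums}\label{sec:constr}

\subsection{From the average case to the worst case}

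It is easier to control the cost of a random batch than that of the worst one. The next lemma shows that this is enough. It uses averaging over translates, a standard tool for covering codes~\cite{CF85}.

\begin{lemma}\label{lem:avg}
Let $\cH_0$ have $r_0$ rows and rank $r_0$, let $B$ be a positive multiple of $q^{tr_0}$, and let
$$
\cH=\begin{bmatrix}\cH_0&&&I_{r_0}\\&\ddots&&\vdots\\&&\cH_0&I_{r_0}\end{bmatrix}
$$
have $B$ copies of $\cH_0$. Then for $1\le\tau\le t$,
$$
B A_\tau(\cH_0)\le R_\tau(\cH)\le B A_\tau(\cH_0)+r_0 .
$$
\end{lemma}

\begin{proof}
Split $S$ into $S^{(1)},\dots,S^{(B)}\in\F_q^{r_0\times\tau}$. Let $Z\in\F_q^{r_0\times\tau}$ hold the coefficients of the last $r_0$ columns of $\cH$, and let $|Z|\le r_0$ be its number of nonzero rows. Then
$$
\wt_\cH(S)=\min_Z\Big(|Z|+\sum_{b=1}^B\wt_{\cH_0}(S^{(b)}-Z)\Big).
$$
For a uniformly random $Z$ the sum has mean $BA_\tau(\cH_0)$, which gives the upper bound. If every matrix of $\F_q^{r_0\times\tau}$ occurs equally often among the $S^{(b)}$, then the sum equals $BA_\tau(\cH_0)$ for every $Z$. This gives the lower bound.
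\end{proof}

In our applications the $r_0=Gs$ coordinates are divided into $G$ \emph{cells} of size $s$. We let $s\to\infty$ with $G$, $q$ and $t$ fixed, and put $\gamma=s^{-1/3}$. A matrix $S\in\F_q^{r_0\times\tau}$ is \emph{balanced} if, in every cell, every label occurs between $(1-\gamma)sq^{-\tau}$ and $(1+\gamma)sq^{-\tau}$ times.

By Hoeffding's inequality, the fraction of unbalanced matrices is at most $2Gq^\tau\exp(-2s^{1/3}q^{-2\tau})$. Each costs at most $Gs$, so together they contribute $o(1)$ to $A_\tau(\cH_0)$. It therefore suffices to bound the cost of balanced matrices.

\subsection{The construction}

Fix $q$, integers $t\ge1$ and $c\ge0$, and an infinite admissible sequence $f$ of integers. We use one type of columns for each order $a\in\{1,\dots,t\}$. Put
$$
\lambda_0=q^t,\qquad b_a=\lambda_0 f(a+c)q^{-a},\qquad G=\prod_{a=1}^t b_a .
$$
For each $a$, divide the $r_0=Gs$ coordinates into $b_a$ \emph{$a$-blocks} of size $m_a=r_0/b_a$, each a union of cells. Let
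\begin{equation}\label{eq:ka}
k_a=\big\lfloor(1+\gamma)q^{-a}m_a\big\rfloor
=\Big\lfloor\frac{(1+\gamma)r_0}{\lambda_0f(a+c)}\Big\rfloor .
\end{equation}
A column of \emph{type $a$} is a nonzero vector with entries in $\{0,1\}$, of weight at most $k_a$, whose support lies in one $a$-block. The matrix $\cH_0$ consists of all columns of all $t$ types, and a vector of several types is listed once for each. For large $s$ it contains the unit vectors, so its rank is $r_0$.

The columns of type $\tau$ answer $\tau$ queries by grouping the coordinates with equal labels. The same grouping is used in the mailman algorithm for matrix--vector products~\cite{LZ09}.

\begin{lemma}\label{lem:upper}
If $\tau\le t$ and $S\in\F_q^{r_0\times\tau}$ is balanced, then
$$
\wt_{\cH_0}(S)\le\lambda_0(1-q^{-\tau})f(\tau+c).
$$
\end{lemma}

\begin{proof}
For a $\tau$-block and a nonzero $\bfy\in\F_q^\tau$, let $\bfh$ be the indicator vector of the coordinates in the block with label $\bfy$. Its weight is at most $k_\tau$, so it is zero or a column of type $\tau$. The matrix $S$ is the sum of these $b_\tau(q^\tau-1)$ products $\bfh\bfy$.
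\end{proof}

The main point is that the server cannot do much better, although it may mix the types and let the supports overlap. We charge the cost of each column to the coordinates in its support. A coordinate with a small charge lies in a set of columns whose types have a small sum. There are few such sets, and each produces only one label, so few coordinates can have a small charge. The loss in this argument is measured by
$$
\delta=\frac{q^{-c}}{\ln q}.
$$

\begin{lemma}\label{lem:lower}
If $\tau\le t$ and $S\in\F_q^{r_0\times\tau}$ is balanced, then
$$
\wt_{\cH_0}(S)\ge\frac{1-\gamma}{1+\gamma}\cdot\frac{\lambda_0(1-q^{-\tau})f(\tau)}{1+\delta}.
$$
\end{lemma}

\begin{proof}
Let $S=\sum_{i=1}^w\bfh_i\bfy_i$, where $\bfh_i$ has type $a_i$ and is supported in the $a_i$-block $X_i$. For a coordinate $v$, let $I(v)$ be the set of indices $i$ such that $\bfh_i$ is $1$ at $v$. Then
\begin{equation}\label{eq:label}
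S_v=\sum_{i\in I(v)}\bfy_i .
\end{equation}
The \emph{charge} of $v$ is $\chi(v)=\sum_{i\in I(v)}f(a_i+c)$. Write $\E$ for the average over all coordinates. By~\eqref{eq:ka},
\begin{equation}\label{eq:chargeup}
\E\,\chi(v)\le\sum_{i=1}^w\frac{k_{a_i}}{r_0}f(a_i+c)\le(1+\gamma)\frac w{\lambda_0}.
\end{equation}

For a set $I$ of indices put $\sigma(I)=\sum_{i\in I}(a_i+c)$. Define the \emph{deficit} of $v$ by $d(v)=\max\{\tau-\sigma(I(v)),0\}$ if $S_v\ne0$, and by $d(v)=0$ otherwise. If $S_v\neq0$, then $I(v)$ is nonempty, and admissibility gives
$$
\chi(v)\ge f\big(\sigma(I(v))\big)\ge f(\tau)-f(1)d(v).
$$
At least a fraction $(1-\gamma)(1-q^{-\tau})$ of the coordinates have a nonzero label. Hence
\begin{equation}\label{eq:chargelow}
\E\,\chi(v)\ge(1-\gamma)(1-q^{-\tau})f(\tau)-f(1)\,\E\,d(v).
\end{equation}

It remains to bound the average deficit. Fix a cell $P$, write $\E_P$ for the average over $v\in P$, and put
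$$
J_P=\{i:P\subseteq X_i\},\qquad W_P=\sum_{i\in J_P}q^{-a_i-c}.
$$
Blocks are unions of cells, so $I(v)\subseteq J_P$ for $v\in P$. By~\eqref{eq:label}, all coordinates with the same set $I(v)$ have the same label. Thus each set occurs on at most a fraction $(1+\gamma)q^{-\tau}$ of $P$. Since $d(v)>0$ implies $I(v)\ne\emptyset$,
\begin{align*}
\E_P\,q^{d(v)}
&\le1+(1+\gamma)\sum_{\emptyset\ne I\subseteq J_P}q^{-\tau}q^{\tau-\sigma(I)}\\
&=1+(1+\gamma)\Big(\prod_{i\in J_P}(1+q^{-a_i-c})-1\Big)\\
&\le1+(1+\gamma)(e^{W_P}-1)\le e^{(1+\gamma)W_P},
\end{align*}
where the last step is Bernoulli's inequality. By Jensen's inequality, $\E_P\,d(v)\le(1+\gamma)W_P/\ln q$.

The block $X_i$ contains a fraction $1/b_{a_i}$ of the cells. The average of $W_P$ over the cells is therefore
$$
\sum_{i=1}^w\frac{q^{-a_i-c}}{b_{a_i}}
=\sum_{i=1}^w\frac{q^{-c}}{\lambda_0f(a_i+c)}
\le\frac{q^{-c}w}{\lambda_0f(1)} .
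$$
It follows that $f(1)\,\E\,d(v)\le(1+\gamma)\delta w/\lambda_0$. Together with \eqref{eq:chargeup} and~\eqref{eq:chargelow}, this proves the lemma.
\end{proof}

Next we estimate the storage. The number of columns of type $a$ is at most $b_a(em_a/k_a)^{k_a}$. As $s\to\infty$ we have $m_a/k_a\to q^a$, so by~\eqref{eq:ka} the base-$q$ logarithm of this bound is
$$
(1+o(1))\,\frac{r_0}{\lambda_0}\cdot\frac{a+1/\ln q}{f(a+c)} .
$$
Now apply Lemma~\ref{lem:avg} with $B=q^{tr_0}$, and put $\lambda=B\lambda_0$. The resulting code has redundancy $r=Br_0$, so $r/\lambda=r_0/\lambda_0\to\infty$, while the additive term $r_0$ in that lemma is $o(\lambda)$. Its overhead is at most one plus the number of columns of $\cH_0$. Combining this with Lemmas~\ref{lem:upper} and~\ref{lem:lower}, we have proved the following.

\begin{theorem}\label{thm:profile}
Fix a prime power $q$, integers $t\ge1$ and $c\ge0$, and an infinite admissible sequence $f$ of integers. Let $\delta=q^{-c}/\ln q$. There is a sequence of $q$-ary linear codes, with scaling factors $\lambda$, along which $r/\lambda\to\infty$,
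\begin{equation}\label{eq:profile}
\frac{f(\tau)}{1+\delta}-o(1)\le\frac{R_\tau}{\lambda(1-q^{-\tau})}\le f(\tau+c)+o(1)
\end{equation}
for all $1\le\tau\le t$, and
\begin{equation}\label{eq:length}
\log_q\beta\le(1+o(1))\,\frac r\lambda\max_{1\le a\le t}\frac{a+1/\ln q}{f(a+c)} .
\end{equation}
\end{theorem}

The error $\delta$ depends on neither $t$ nor $f$. It is small when $c$ is large, and also when $c=0$ and the field is large.

\section{Coset Weights vs. Storage and Field Size}\label{sec:main}

We first apply Theorem~\ref{thm:profile} to the orders $\kappa,2\kappa,\dots,t\kappa$ when $q^\kappa$ is large. Then we show that some assumption of this kind is necessary.

\subsection{Approximate values with nearly optimal storage}

\begin{theorem}\label{thm:storage}
For every admissible $f(1),\dots,f(t)$ and every $0<\eta<1$ there is a $Q_0$ with the following property. Whenever $q^\kappa\ge Q_0$, there are a number $\lambda>0$ and a $q$-ary linear code $\cH$, with overhead $\beta$, such that:
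\begin{enumerate}
\item[(i)] $|R_{j\kappa}(\cH)/\lambda-f(j)|\le\eta f(j)$ for $1\le j\le t$;
\item[(ii)] every $q$-ary linear code $\cH'$ of the same redundancy, with $R_{j\kappa}(\cH')\le R_{j\kappa}(\cH)$ for $1\le j\le t$, has overhead at least $\beta^{1-\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\lceil Df\rceil/D\to f$ as $D\to\infty$, we may assume that $f$ is integral. Continue $f$ by repeating $f(t)$, and put
$$
Q=q^\kappa,\qquad\theta=\min\{1/t,\eta/2\},\qquad c=\lfloor\theta\kappa\rfloor .
$$
Apply Theorem~\ref{thm:profile}, for the orders up to $t\kappa$, to the admissible sequence $F(\tau)=f(\lceil\tau/(\kappa+c)\rceil)$. For $1\le j\le t$ we have $(j-1)c<\kappa$, and hence $F(j\kappa)=F(j\kappa+c)=f(j)$. So
$$
\frac{1-1/Q}{1+\delta}f(j)-o(1)\le\frac{R_{j\kappa}}\lambda\le f(j)+o(1).
$$
If $c=0$, then $\kappa<1/\theta$ and $\delta<1/(\theta\ln Q)$. If $c\ge1$, then $c\ge\theta\kappa/2$ and $\delta\le Q^{-\theta/2}/\ln2$. Thus $\delta\to0$ as $Q\to\infty$. For large $Q$, all codes far enough along the sequence satisfy (i).

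Let $\mu=\max_{j\le t}j/f(j)$. For $a\le t\kappa$, the integer $j=\lceil(a+c)/(\kappa+c)\rceil$ satisfies $j\le t$, $a\le j(\kappa+c)$ and $F(a+c)=f(j)$. Hence \eqref{eq:length} gives
$$
\log_q\beta\le(1+o(1))\Big(1+\theta+\frac1{\ln Q}\Big)\frac{\kappa\mu r}\lambda .
$$
Now choose $j$ with $j/f(j)=\mu$, and apply Proposition~\ref{prop:known}(d) to $\cH'$ with $\tau=j\kappa$ and $R=R_{j\kappa}(\cH)$. Here $r/R\ge(1-o(1))r/(\lambda f(j))\to\infty$. So the overhead $\beta'$ of $\cH'$ satisfies
$$
\log_q\beta'\ge(1-o(1))\frac{\kappa\mu r}\lambda .
$$
If $\ln Q\ge2/\eta$, then $\log\beta'\ge\frac{1-o(1)}{1+\eta}\log\beta$. Since $1/(1+\eta)>1-\eta$, this proves (ii) for all codes far enough along the sequence.
\end{proof}

Taking $\kappa=1$, we see that any continuous homogeneous inequality in $R_1,\dots,R_t$ which holds over all finite fields is a consequence of~\eqref{eq:known}. The same is true of such an inequality in $R_\kappa,\dots,R_{t\kappa}$ which holds for all binary codes and all $\kappa$.

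\subsection{Exact values}

For a strictly admissible sequence the error can be removed by adding Hamming codes. The rounding step is the usual one for lattice points deep inside a cone; see, e.g.,~\cite{Kho92}.

\begin{theorem}\label{thm:exact}
For every strictly admissible sequence of integers $f(1),\dots,f(t)$ there is a $Q_0$ with the following property. If $q^\kappa\ge Q_0$, then for every integer $\lambda$ which is large enough in terms of $f$, $q$ and $\kappa$, there is a $q$-ary linear code with
$$
R_{j\kappa}=\lambda f(j),\qquad1\le j\le t .
$$
\end{theorem}

\begin{proof}
Let $\Sigma\subseteq\mathbb Z^t$ be the set of vectors $(R_\kappa,\dots,R_{t\kappa})$ of $q$-ary linear codes. It is closed under addition by Proposition~\ref{prop:known}(b).

Choose $\rho>0$ such that the $2t$ vectors obtained from $f$ by changing one entry by $\pm\rho$ are admissible. If $q^\kappa$ is large, Theorem~\ref{thm:storage} gives $\bfp_1,\dots,\bfp_{2t}\in\Sigma$ and $\lambda_i>0$ such that the points $\bfp_i/\lambda_i$ are at Euclidean distance less than $\rho/\sqrt t$ from these vectors, respectively. Every unit vector has an entry of absolute value at least $1/\sqrt t$, and so has a positive inner product with some $\bfp_i/\lambda_i-f$. Therefore $f$ is in the interior of the convex hull of these points, and hence in the interior of the cone generated by the $\bfp_i$.

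For $1\le m\le t\kappa$, Proposition~\ref{prop:known}(c) shows that $\bfu_m=(\min\{j\kappa,m\})_{j=1}^t$ belongs to $\Sigma$. Put $\bfu_0=0$. The vector $\bfu_{j\kappa}-\bfu_{j\kappa-1}$ consists of $j-1$ zeros followed by ones, so the $\bfu_m$ generate the group $\mathbb Z^t$.

Let $\bfu=\sum_m\bfu_m$. As $f$ is an interior point of the cone, there are reals $\xi>0$ and $x_i\ge0$ with $f=\xi\bfu+\sum_ix_i\bfp_i$. For a positive integer $\lambda$, the integer vector
$$
\lambda f-\lfloor\lambda\xi\rfloor\bfu-\sum_i\lfloor\lambda x_i\rfloor\bfp_i
$$
is bounded independently of $\lambda$. It therefore equals $\sum_mz_m\bfu_m$ with integers $z_m$ that are bounded independently of $\lambda$. So
$$
\lambda f=\sum_i\lfloor\lambda x_i\rfloor\bfp_i+\sum_m\big(\lfloor\lambda\xi\rfloor+z_m\big)\bfu_m .
$$
For large $\lambda$ all the coefficients are nonnegative, and $\lambda f\in\Sigma$.
\end{proof}

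\subsection{A new inequality for a fixed field}

By Theorem~\ref{thm:exact}, over every large field there is a code with $R_1:R_2:R_3=10:11:20$. The next inequality shows that there is none for $q\le4$. Its proof adapts the averaging over subcodes that is familiar from generalized Hamming weights~\cite{HKY92}. The case $\sigma=j$ is subadditivity.

\begin{theorem}\label{thm:ineq}
For every $q$-ary linear code and all $1\le j\le\sigma\le\tau$,
$$
R_\tau\le R_{\tau-j}+\frac{1-q^{-j}}{1-q^{-\sigma}}\,R_\sigma .
$$
\end{theorem}

\begin{proof}
Write a batch of $\tau$ queries as $S=[S'\,|\,S'']$, where $S'$ has $\sigma$ columns. Let $S'=\sum_{i=1}^w\bfh_i\bfy_i$ with $w\le R_\sigma$ and all $\bfy_i\ne0$. For a uniformly random invertible $\sigma\times\sigma$ matrix $\Gamma$, each $\bfy_i\Gamma$ is a uniformly random nonzero vector. Its first $j$ entries are not all zero with probability
$$
p=\frac{q^\sigma-q^{\sigma-j}}{q^\sigma-1}=\frac{1-q^{-j}}{1-q^{-\sigma}} .
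$$
So for some $\Gamma$, the first $j$ columns of $S'\Gamma$ lie in the span of at most $pR_\sigma$ of the $\bfh_i$. The other $\tau-j$ columns of $[S'\Gamma\,|\,S'']$ cost at most $R_{\tau-j}$. This matrix has the same column space as $S$.
\end{proof}

We now examine how sharp this is. For $1\le j\le\tau$, let $J_q(\tau,j)$ be the supremum of $R_{\tau+j}/R_\tau$ over all $q$-ary linear codes. From~\eqref{eq:known} one obtains only $J_q(\tau,j)\le2$. Let $\nu_i=(q^i-1)/(q-1)$ be the number of one-dimensional subspaces of $\F_q^i$.

\begin{theorem}\label{thm:jump}
For every $q$ and all $1\le j\le\tau$,
$$
\frac2{1+q^{-j}}\le\frac1{\nu_\tau}\Big\lceil\frac{2\nu_{\tau+j}}{q^j+1}\Big\rceil
\le J_q(\tau,j)\le2-\frac{\nu_{\tau-j}}{\nu_\tau}.
$$
In particular, for every $q$ and $\tau\ge2$,
$$
\sup\frac{R_{2\tau-1}}{R_\tau}=2-\frac{q-1}{q^\tau-1}.
$$
\end{theorem}

\begin{proof}
The first inequality holds because $\nu_{\tau+j}\ge q^j\nu_\tau$. For the last one, apply Theorem~\ref{thm:ineq} to $R_{\tau+j}$ with $\sigma=\tau$, and note that $(1-q^{-j})/(1-q^{-\tau})=1-\nu_{\tau-j}/\nu_\tau$.

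For the middle inequality take a single cell of size $s$. Let $\cH_0$ consist of all nonzero vectors in $\F_q^s$ of weight at most $(1+\gamma)(q-1)q^{-\tau}s$.

Let $S$ be balanced with $\tau$ columns. For each one-dimensional subspace of $\F_q^\tau$ choose a generator $\bfy$. Let $\bfh$ have entry $x$ at $v$ if $S_v=x\bfy$, and entry $0$ if $S_v$ is not a multiple of $\bfy$. Each such $\bfh$ obeys the weight bound, and $S$ is the sum of the products $\bfh\bfy$. Hence $\wt_{\cH_0}(S)\le\nu_\tau$.

Now let $S=\sum_{i=1}^w\bfh_i\bfy_i$ be balanced with $\tau+j$ columns. Each one-dimensional subspace of $\F_q^{\tau+j}$ is spanned by the labels of at least $(1-\gamma)(q-1)q^{-\tau-j}s$ coordinates. Each of these coordinates is in the support of some $\bfh_i$. It is in at least two supports unless some $\bfy_i$ spans the subspace, and this happens for at most $w$ subspaces. Counting the total size of the supports gives
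$$
(1+\gamma)q^jw\ge(1-\gamma)(2\nu_{\tau+j}-w).
$$
Since $w$ is an integer, $w\ge\lceil2\nu_{\tau+j}/(q^j+1)\rceil$ for large $s$. The middle inequality follows from Lemma~\ref{lem:avg}, with $t=\tau+j$, on letting $s\to\infty$.

Finally, $(q^j+1)\nu_\tau=\nu_{\tau+j}+q^j\nu_{\tau-j}$, and so
$$
\Big\lceil\frac{2\nu_{\tau+j}}{q^j+1}\Big\rceil=2\nu_\tau-\Big\lfloor\frac{2q^j\nu_{\tau-j}}{q^j+1}\Big\rfloor .
$$
For $j=\tau-1\ge1$ the right side is $2\nu_\tau-1$, and the bounds coincide.
\end{proof}

For binary codes, the bounds on the supremum of $R_{\tau+1}/R_\tau$ are as follows. The last column is the bound that would hold if the cost per query never increased.

\begin{center}
$\begin{array}{cccc}
\tau&\text{lower bound}&\text{upper bound}&(\tau+1)/\tau\\\hline
1&2&2&2\\\hline
2&5/3&5/3&3/2\\\hline
3&10/7&11/7&4/3\\\hline
4&21/15&23/15&5/4\\\hline
\to\infty&4/3&3/2&1\\\hline
\end{array}$
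\end{center}

The upper bound also shows that the error in Theorem~\ref{thm:profile} has the right order of magnitude for every fixed field.

\begin{corollary}\label{cor:error}
Fix $q$ and $c$. Let $\delta^*$ be the infimum of all $\delta\ge0$ such that, for every $t$ and every infinite admissible sequence $f$ of integers, some sequence of $q$-ary linear codes and scaling factors satisfies~\eqref{eq:profile} for $1\le\tau\le t$. Then
$$
\frac{q^{-c}}{2q}\le\delta^*\le\frac{q^{-c}}{\ln q}.
$$
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:profile}. For the lower bound take $m\ge2c+1$, $t=m+1$ and $f(\tau)=\lceil\tau/m\rceil$. Using \eqref{eq:profile} at the orders $m-c$ and $m+1$ gives $J_q(m-c,c+1)\ge2/(1+\delta)$. As $m\to\infty$, the upper bound of Theorem~\ref{thm:jump} tends to $2-q^{-c-1}$. Hence $1+\delta\ge2/(2-q^{-c-1})\ge1+q^{-c-1}/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

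We studied how the access cost of a server can depend on the number of linear queries it answers together. As $q^\kappa$ grows, monotonicity and subadditivity become the only constraints on $R_\kappa,\dots,R_{t\kappa}$ up to scaling. Any further homogeneous inequality must therefore depend on the field or on the structure of the code. Theorem~\ref{thm:ineq} is an inequality of the first kind, and it determines the supremum of $R_{2\tau-1}/R_\tau$.

We have not determined the exact set of sequences $R_1,\dots,R_t$ over a fixed field. In particular, for binary codes and large $\tau$, the supremum of $R_{\tau+1}/R_\tau$ is located only between $4/3$ and $3/2+o(1)$. It is also open which sequences occur when the storage overhead is a prescribed small constant.

\end{document}
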